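# When Diffusion Models Do Not Converge: Universality in the Probability Flow of Minimum-Norm Shallow Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained denoiser is generally not a gradient field, so nothing obvious forces a diffusion sampler to converge. For shallow ReLU denoisers of minimal $\ell^2$ norm, Zeno et al. (2025) proved convergence on a few solvable datasets. We show that on general datasets these flows can approximate arbitrary dynamics. In every dimension $d\ge2$, any training set can be enlarged by distant points so that, around the original data and up to a constant time change, the learned flow approximates any prescribed vector field that vanishes on those data. The probability flow can therefore circle forever as the noise tends to zero, approximate any target distribution, or (for $d\ge3$) be chaotic. This holds on open sets of datasets, for all near-optimal networks, and for training with Gaussian noise and small weight decay. Distant points are not the only cause. On suitable sums of almost orthonormal vectors, we find the unique minimum-norm denoiser in closed form. Its flow is an asymmetric Hopfield network that can simulate any inward-pointing vector field on a cube.

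## 1 Introduction

Diffusion models generate samples by following a learned vector field while the noise level decreases (Song et al., 2021). The exact score of the noisy training distribution is a gradient, and it reproduces training points (Baptista et al., 2025). A neural denoiser usually has a non-symmetric Jacobian (Chao et al., 2023). Away from the data, its values are determined by the inductive bias of training.

Zeno et al. (2025) raised the question of whether sampling then converges, and to what. They studied shallow ReLU denoisers that fit the data with minimal weight norm. On orthogonal data, the flows end at training points, at sums of training points, or on the boundary of the hyperbox spanned by these sums. They obtained related results for obtuse simplices and the equilateral triangle. In all three cases, however, the denoiser happens to be a gradient field. This leaves open whether norm minimization stabilizes sampling in general.

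We show that it does not. Zeno et al. (2025, Proposition 4.1) observed that training points are always stable stationary points. Up to uniform approximation and a constant time change, vanishing at the training points turns out to be the only constraint on the flow in a bounded region.

**Our Contributions.** We work with the same model, in the same low-noise regime.

- **Universality.** Around any training set in dimension $d\ge2$, adding distant clean points can produce any continuous vector field that vanishes on that set (Theorem 4.1). The result survives perturbations of the data and changes of the training objective (Proposition 4.2). It yields non-convergence, arbitrary output distributions and chaos (Corollary 4.3).
- **Instability of the hyperbox.** We solve the minimum-norm problem exactly on datasets arbitrarily close to subsets of the vertices of a hyperbox (Theorem 4.4). The resulting flows simulate arbitrary inward-pointing vector fields, with high probability over the initialization (Theorem 4.5).

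## 2 Setup and Review of Previous Results

A network is a map $h:\mathbb R^d\to\mathbb R^d$ of the form

$$h(y)=\sum_{\ell}a_\ell[\ell(y)]_++Vy+c,\qquad \ell(y)=w\cdot y+b,\quad |w|=1,$$

with finitely many neurons and no bound on their number. Its **representation cost** $R(h)$ is the least value of $\sum_\ell|a_\ell|$ over such representations. It is attained by merging neurons that share a hyperplane. Equivalently, $R(h)$ is the least weight decay penalty $\frac12\sum(|a|^2+|w|^2)$ when $w$ is unconstrained (Savarese et al., 2019; Ongie et al., 2020).

For a finite training set $X$, a **min-cost denoiser** solves

$$\min_h R(h)\quad\text{s.t.}\quad h=x\ \text{ on the open ball }B(x,\rho),\ \text{ for all }x\in X. \tag{1}$$

Write $\operatorname{clip}(t)=\min(1,\max(0,t))$. For $X=\{0,e_1,\dots,e_d\}$, Zeno et al. (2023, 2025) showed that a solution is

$$h(y)=\sum_j e_j\operatorname{clip}\Big(\frac{y_j-\rho}{1-2\rho}\Big). \tag{2}$$

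To treat other objectives as well, we use a weaker notion of fitting.

**Definition 2.1.** A network $h$ is a **$(\rho,\delta)$-denoiser** of $X$ if, for every $x\in X$, the average of $|h(y)-x|$ over $y\in B(x,\rho)$ is at most $\delta\rho$.

## 3 The Probability Flow and the Score Flow

At noise level $\sigma$, the score estimate is $(h(y)-y)/\sigma^2$. In the time variable $r=\log(\sigma_0/\sigma)$, the variance exploding **probability flow** is

$$\frac{dy}{dr}=h_r(y)-y,\qquad r\ge0, \tag{3}$$

where $h_r$ is the denoiser for noise level $\sigma_0e^{-r}$. In problem (1), $\rho$ is proportional to the noise level. The generated sample is $\lim_{r\to\infty}y(r)$, if the limit exists. The **score flow** is (3) with a single fixed denoiser.

We call $y(0)$ the seed. When the denoiser is not unique, $h_r$ may be any choice that is measurable in $r$.

## 4 The Flows of Min-cost Denoisers Are Universal

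### 4.1 Arbitrary Dynamics Around Any Dataset

Our main result is proved in Appendix B.1.

**Theorem 4.1.** *Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a closed ball, and let $X_0\subset\Omega$ be finite and nonempty. Let $F:\Omega\to\mathbb R^d$ be continuous and vanish on $X_0$, and let $\eta,\Lambda_0>0$. There are a finite set $X^*$ with $X^*\cap\Omega=X_0$, and constants $\Lambda\ge\Lambda_0$ and $\delta,\rho_0,R_0>0$, such that the following hold for every $X$ obtained by moving each point of $X^*$ by at most $\delta$.*

*(a) Some bounded network of cost at most $R_0$ equals $x$ on $B(x,\rho_0)$ for every $x\in X$.*

*(b) Every $(\rho,\delta)$-denoiser $h$ of $X$ with $\rho\le\rho_0$ and $R(h)\le R_0+2$ satisfies*

$$\sup_{y\in\Omega}\Big|\frac{h(y)-y}{\Lambda}-F(y)\Big|\le\eta. \tag{4}$$

The condition $F=0$ on $X_0$ is clearly necessary. So is $d\ge2$: on the line, the min-cost denoiser stays within $\rho$ of the identity between training points (Zeno et al., 2023, Proposition 1).

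The difficulty is that denoising offers no labels to choose. Each added point is its own target, and none lies in $\Omega$. We encode each desired neuron in many pairs of points placed far out along its hyperplane. Fitting these pairs together is much cheaper than fitting them separately, and a dual certificate shows that every near-optimal network does so. The hyperplane then carries the neuron back into $\Omega$.

Next, we show (in Appendix B.2) that the theorem covers the usual objectives.

**Proposition 4.2.** *For $X$ as in Theorem 4.1, estimate (4) holds for each of the following.*

1. *Every feasible network for (1), with $\rho\le\rho_0$, whose cost is within $1$ of the infimum.*
2. *Every network that maps $x+\sigma\zeta_{x,i}$ to $x$ for all $x\in X$ and $i\le M$, with cost within $1$ of the infimum among such networks. Here the $\zeta_{x,i}$ are independent standard Gaussians. The claim holds almost surely for all large $M$ and then all small $\sigma$.*
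3. *Every network within $\lambda$ of the infimum of*
$$\frac1{|X|}\sum_{x\in X}\mathbb E_{\zeta\sim\mathcal N(0,I)}|h(x+\sigma\zeta)-x|^2+\lambda R(h),$$
*where $\lambda=\sigma^p$ for a fixed $p>2$ and $\sigma$ is small.*

The consequences for sampling are proved in Appendix B.3.

**Corollary 4.3.** *Fix $d\ge2$, a finite nonempty $X_0$, an absolutely continuous seed law, and $\eta>0$. Each of the following occurs for some training set containing $X_0$, and for all sufficiently small perturbations of it. Each holds for both flows, started at a small enough noise level, with any of the denoisers in Proposition 4.2.*

- ***No convergence.** Given a circle disjoint from $X_0$, with probability at least $1-\eta$ the trajectory eventually stays within $\eta$ of it and winds around it forever.*
- ***Any output distribution.** Given a probability law $\nu$ on $\mathbb R^d$, the law of $y(r)$ is within Prokhorov distance $\eta$ of $\nu$ for all $r\ge1$.*
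- ***Chaos.** If $d\ge3$, there are two disjoint compact subsets of a cross-section such that every infinite binary sequence is the order in which some trajectory visits them.*

In particular, the fraction of outputs that nearly copy a point of $X_0$ can be made close to any number in $[0,1]$. It is not determined by the training data in any bounded region.

### 4.2 Arbitrary Dynamics on the Hyperbox

We now consider datasets without outliers. They consist of sums of almost orthonormal vectors.

Let $A\in\mathbb Z^{m\times m}$ have zero diagonal, let $b\in\mathbb Z^m$, and take an integer $M\ge3+\max_i(|b_i|+\sum_j|A_{ij}|)$. We use $d=m+2mM$ coordinates. The first $m$ are **main** coordinates. Each main coordinate $i$ has its own two sets $I_i^+,I_i^-$ of $M$ **control** coordinates. Define

$$o_i(s)=\sum_{j\le m}A_{ij}s_j+b_i+\sum_{j\in I_i^+}s_j-\sum_{j\in I_i^-}s_j,$$

$$S=\{s\in\{0,1\}^d:\ (2s_i-1)\,o_i(s)\ge0\text{ for all }i\le m\}.$$

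Let $W$ be the matrix with columns

$$x_i=e_i\quad(i\le m),\qquad x_j=e_j\pm\varepsilon\frac{|\nabla o_i|^2}{2M}e_i\quad(j\in I_i^\pm).$$

The training set is $X=WS$. For a control coordinate, put $f_j(y)=y_j$. For a main coordinate, put

$$f_i(y)=(W^{-1}y)_i+\gamma_i\,o_i(W^{-1}y),$$

where $\gamma_i$ minimizes $|\nabla f_i|$. For all $j$, let $m_j=1/|\nabla f_j|$. We prove the following in Appendix C.1.

**Theorem 4.4.** *For all sufficiently small $\varepsilon>0$ and all $0<\rho\le\varepsilon^2$, the unique min-cost denoiser of $X$ is*

$$h(y)=\sum_{j=1}^d x_j\phi_j,\qquad \phi_j=\operatorname{clip}\Big(\frac{m_jf_j(y)-\rho}{m_j-2\rho}\Big). \tag{5}$$

*Moreover, $\gamma_i=\varepsilon+O(\varepsilon^2)$, and in the affine coordinates $f$ the flow (3) is*

$$\frac{df_i}{dr}=\phi_i-f_i+\gamma_i\,o_i(\phi)\quad(i\le m),\qquad \frac{df_j}{dr}=\phi_j-f_j\quad(j>m). \tag{6}$$

Formula (5) is a small perturbation of (2), but the flows differ. Inside the hyperbox, (2) gives speed $O(\rho)$, which is integrable in $r$ along the probability flow. This is the "early stopping" of Zeno et al. (2025). The coupling in (6) does not vanish with $\rho$, and $A$ need not be symmetric. We exploit this in Appendix C.2.

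**Theorem 4.5.** *Let $F:[0,1]^k\to\mathbb R^k$ be continuous and point strictly inward on every facet. Fix a law on $\mathbb R$ and $\eta>0$. There are a dataset as in Theorem 4.4, with $|x_j-e_j|\le\eta$ for all $j$, and a constant $\omega>0$, with the following property.*

*Run either flow, with initial radius $\rho\le\varepsilon^2$, from a seed whose coordinates are drawn independently from the given law. Let $\bar y$ denote the first $k$ coordinates. With probability at least $1-\eta$, there is a time $r_0$ such that $\bar y(r_0)$ is within $\eta$ of the projection of $\bar y(0)$ onto the cube, and*

$$\bar y(r)\in[0,1]^k,\qquad\Big|\frac1\omega\frac{d\bar y}{dr}-F(\bar y)\Big|\le\eta\qquad\text{for all }r\ge r_0.$$

For example, take Gaussian seeds and a planar field whose limit cycle attracts all but one interior point. With high probability, the probability flow then oscillates forever at the scale of the hyperbox's edges.

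## 5 Related Work

**Min-cost denoisers.** The closest works are Zeno et al. (2023, 2025), which supply the model and the question. Our pair functional builds on the technique of Zeno et al. (2023) of bounding the cost along segments between training points. Deriving stability from a dual certificate is standard in sparse recovery over measures (Candès and Fernandez-Granda, 2014). Here we start from the desired network and construct the dataset and the certificate together.

**Non-conservative and unstable scores.** Chao et al. (2023) study asymmetry in trained scores. Horvat and Pfister (2024) and Khelifa et al. (2026) study which components of the score error affect sampling. Beyler and Bach (2025), Zhou (2026) and Cont (2026) show that a small score error does not ensure a stable sampler. These results leave open that regularized training selects a well-behaved score. In Theorem 4.1, every near-optimal network has the prescribed behavior.

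**Universal dynamics and poisoning.** Our statements are in the spirit of Smale (1976), who embedded arbitrary dynamics in competitive systems, and of Funahashi and Nakamura (1993), who approximated them by recurrent networks. Those authors choose the system's coefficients, whereas we choose only training points. Equation (6) is an asymmetric version of the network of Hopfield (1984), and the choice of $\gamma_i$ is a maximal-margin rule as in Krauth and Mézard (1987). Theorem 4.1 can also be read as a label-free form of data poisoning (compare Shafahi et al., 2018).

## 6 Discussion

**Conclusions.** Minimal norm and vanishing training loss do not make the probability flow converge, and they do not tie its outputs to nearby training data. A theory of memorization for this model therefore needs assumptions on the whole dataset. Even proximity to the vertices of a hyperbox is not enough.

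**Limitations.** Our datasets are constructed, and we make no claim about typical data. The added points in Theorem 4.1 are far away, and the flow is fast. The flow in Theorem 4.5 is slow and uses extra dimensions. We do not quantify how small the noise must be. As in the theorems of Zeno et al. (2025), the seed is specified at the start of the low-noise phase, and we analyze optima rather than the training algorithm.

## References

- Baptista, Dasgupta, Kovachki, Oberai, Stuart (2025). Memorization and regularization in generative diffusion models. arXiv:2501.15785.
- Beyler, Bach (2025). Convergence of deterministic and stochastic diffusion-model samplers: A simple analysis in Wasserstein distance. arXiv:2508.03210.
- Candès, Fernandez-Granda (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*
- Chao, Sun, Cheng, Lee (2023). On investigating the conservative property of score-based generative models. *ICML*.
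- Cont (2026). Probability flow ODEs in score-based and reflected diffusion models. arXiv:2610.03846.
- Funahashi, Nakamura (1993). Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*.
- Hopfield (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS*.
- Horvat, Pfister (2024). On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. *ICLR*.
- Khelifa, Turner, Venkataramanan (2026). Diffusion models observe only gradients: A geometric perspective on score matching errors. arXiv:2606.06179.
- Krauth, Mézard (1987). Learning algorithms with optimal stability in neural networks. *J. Phys. A*.
- Ongie, Willett, Soudry, Srebro (2020). A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*.
- Savarese, Evron, Soudry, Srebro (2019). How do infinite width bounded norm networks look in function space? *COLT*.
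- Shafahi et al. (2018). Poison frogs! Targeted clean-label poisoning attacks on neural networks. *NeurIPS*.
- Smale (1967). Differentiable dynamical systems. *Bull. Amer. Math. Soc.*
- Smale (1976). On the differential equations of species in competition. *J. Math. Biol.*
- Song et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Zeno, Ongie, Blumenfeld, Weinberger, Soudry (2023). How do minimum-norm shallow denoisers look in function space? *NeurIPS*.
- Zeno, Manor, Ongie, Weinberger, Michaeli, Soudry (2025). When diffusion models memorize: Inductive biases in probability flow of minimum-norm shallow neural nets. *ICML*.
- Zhou (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

## A Preliminaries

A **ramp** is a map $y\mapsto c\operatorname{clip}((u\cdot y-t)/m)$, with unit normal $u$, jump $c\in\mathbb R^d$ and closed slab $\{t\le u\cdot y\le t+m\}$. It is a sum of two neurons and costs $2|c|/m$. A **ramp network** is a constant plus finitely many ramps.

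**Lemma A.1.** *Suppose the projections of a finite set $Y$ onto some direction are at least $\gamma$ apart. Any values of norm at most $a$ on $Y$ are interpolated by a ramp network that is bounded by $a$, costs at most $8|Y|a/\gamma$, and has slabs at distance at least $\gamma/4$ from $Y$.*

*Proof.* Put one ramp in the middle half of each gap between projections. ∎

**Lemma A.2.** *Let $F$ be a continuous vector field on a compact set, and let $\eta>0$. There are finitely many vectors $c_j$, unit vectors $u_j$, numbers $t_j$, and $\beta>0$ such that*

$$\Big|c_0+\sum_{j\ge1}\chi_jc_j-F(y)\Big|\le\eta$$

*for every $y$ in the set and all $\chi_j\in[0,1]$ that equal $\mathbf 1\{u_j\cdot y>t_j\}$ whenever $|u_j\cdot y-t_j|\ge\beta$.*

*Proof.* Approximate $F$ within $\eta/2$ by a trigonometric polynomial. This is a finite sum of continuous functions $G(u\cdot y)$. Replace each $G$ by a step function of mesh $3\beta$. At each $y$, at most one step of each $G$ has an undetermined $\chi_j$. The additional error tends to zero with $\beta$ by uniform continuity. ∎

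For an ordered pair of points $(p,q)$, define

$$T_{p,q}f=2\big(f(q)-f(p)\big)-\big(Df(p)+Df(q)\big)(q-p).$$

This functional annihilates affine maps. For any such functional $T$, write $T(\ell)$ for its value on $[\ell]_+$, so that $T(\ell)=T(-\ell)$.

We say that $\ell$ **crosses** the pair if it has opposite signs at $p$ and $q$. If it does not, then $T_{p,q}(\ell)=0$. If $\ell(p)<0<\ell(q)$, then

$$T_{p,q}(\ell)=\ell(p)+\ell(q)=w\cdot(q-p)-2|\ell(p)|=2|\ell(q)|-w\cdot(q-p). \tag{7}$$

In particular, $|T_{p,q}(\ell)|\le|w\cdot(q-p)|$.

## B Proofs of Results in Section 4.1

### B.1 Proof of Theorem 4.1

Translate so that $0\in X_0$. Steps 1–5 treat $d\ge3$, and Step 6 gives the changes for $d=2$.

**Step 1: the target network.** Apply Lemma A.2. Replace each threshold by a ramp whose slab lies in $\{|u_j\cdot y-t_j|<\beta\}$ and misses $X_0$. Remove the small values on $X_0$ using Lemma A.1. Split each ramp into two with generic jumps of the same sum, and then tilt all normals slightly. We obtain

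$$g(y)=c_0+\sum_{k=1}^Kc_k\operatorname{clip}\Big(\frac{u_k\cdot y-t_k}{m_k}\Big)$$

with the following properties:

- $|g-F|\le\eta/2$ on $\Omega$, $g=0$ on $X_0$, and the slabs miss $X_0$.
- No two normals are parallel, no two jumps are orthogonal, and $u_k\cdot c_k\ne0$.

Put $\hat c_k=c_k/|c_k|$ and choose a unit vector $v_k\perp c_k$. It is not parallel to $u_k$, so there are vectors $\Delta_k,z_k$ with

$$u_k\cdot\Delta_k=v_k\cdot\Delta_k=m_k,\qquad u_k\cdot z_k=1,\qquad v_k\cdot z_k=0.$$

Fix an integer $P\ge4d$ with $\sum_kd|\Delta_k|/(Pm_k)\le1/4$.

**Step 2: the sites.** In $H_k=u_k^\perp$, choose generic points $\xi_{k1},\dots,\xi_{kP}$, called **junctions**. Put $H_{ki}=\xi_{ki}+v_k^\perp$, and call the hyperplanes $H_k$ and $H_{ki}$ **special**. By genericity they are distinct, and:

- any $d$ junctions in $H_k$ affinely span it;
- $\xi_{ki}$ lies on no special hyperplane other than $H_k$ and $H_{ki}$;
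- $0\notin H_{ki}$.

In each $H_{ki}$, choose $d$ **centers** that lie on no other special hyperplane and form a simplex with $\xi_{ki}$ in its relative interior.

Let $n$ be large and put $\Lambda=n^{3/2}$. From now on, constants $C$ may depend on the preceding choices, but not on $n$ or on the scale $L$ introduced below.

Consider the $n^2$ points $\alpha_i+\beta_j\in\mathbb R^{d-1}$, where $\alpha_i$ and $\beta_j$ are generic points within $1/10$ of $ie_1$ and $je_2$, for $1\le i,j\le n$. This set has two properties.

*It can be fixed at cost at most $10n$.* Use ramps with normal $e_1$, slabs $[i+\frac14,i+\frac34]$ and jumps $\alpha_{i+1}-\alpha_i$, together with the analogous ramps for $\beta$.

*A proper affine subspace contains at most $d^2$ of its points.* View the index pairs $(i,j)$ as edges of a bipartite graph. The sums along the edges of a forest can be prescribed freely. Hence any $d$ edges forming a forest generically give affinely independent points. A bipartite graph with no such forest has fewer than $d$ non-isolated vertices on each side, which proves the bound.

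Near each center, place a small similar copy of this set inside $H_{ki}$, called a **patch**. Make the patches so small that they miss the other special hyperplanes. We also require that any choice of one point from each of the $d$ patches of $H_{ki}$ has $\xi_{ki}$ in the relative interior of its convex hull.

The **sites** are the origin, the junctions and the patch points. Denote their set by $\mathcal Q$. For a finite set $Y$, let $R_*(Y)$ be the infimum of the costs of ramp networks that fix $Y$ and whose slabs miss $Y$. This quantity is invariant under similarities. If the patches are small enough, then

$$R_*(\mathcal Q)\le C+\sum_{\text{patches }Y}R_*(Y)\le Cn. \tag{8}$$

To see this, start with a network fixing the origin, the junctions and the centers. For each patch, add a nearly optimal network sending its points to their displacements from its center. Tilt its normals so that, as the patch shrinks, its slabs miss all other patches, the junctions and the origin. The remaining errors are constant on each patch and tend to zero with the patch size. Lemma A.1 removes them at vanishing cost.

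**Step 3: the training set and a competitor.** Let $L$ be large. We attach a pair $(p,q)$ to every site other than the origin:

- At a junction $\xi_{ki}$, the **mixed pair** is $p=L\xi_{ki}+t_ku_k$, $q=p+\Delta_k$.
- At a patch point $\xi\in H_{ki}$, the **helper pair** is $p=L\xi+t_ku_k$, $q=p+\Delta_k-\Lambda c_k$.

Define

$$G(y)=\Lambda g(y)+\sum_{k,i}(\Delta_k-\Lambda c_k)\operatorname{clip}\Big(\frac{v_k\cdot(y-L\xi_{ki}-t_ku_k)}{m_k}\Big).$$

A helper pair goes from one face of the slab $(k,i)$ to the other. A mixed pair does so for both the slab $(k,i)$ and the $k$th slab of $g$. All other slabs are far from the pair. Therefore $G(q)-G(p)=q-p$ for every pair.

Now stretch each mixed pair to $(p-v_k/L,\ q+v_k/L)$. Let $X^*$ consist of $X_0$ and the endpoints of all pairs. Let $X$ be any pointwise perturbation of $X^*$ by at most $L^{-2}$. Below, $o(1)$ refers to $L\to\infty$ with $n$ fixed, uniformly in $X$.

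We construct a denoiser $\tilde h$ of $X$, beginning with the unstretched, unperturbed points. Add to $G$ a nearly optimal ramp network for $L\mathcal Q$. Add also a ramp network fixing $X_0$ whose normals are orthogonal to no nonzero site. The remaining errors are bounded in $L$, and are constant on each pair and on $X_0$. Lemma A.1, applied to $L\mathcal Q$, removes them at cost $o(1)$.

Next, shrink every slab by $4/L$ at both ends. Use Lemma A.1 again to correct the $O(1/L)$ errors caused by stretching and perturbing. This also costs $o(1)$, because in a generic direction the projections of $X$ have gaps bounded below.

The resulting ramp network $\tilde h$ equals $x$ on $B(x,1/L)$ for all $x\in X$. Its cost is at most

$$R_0:=2(P+1)\Lambda\sum_k\frac{|c_k|}{m_k}+R_*(\mathcal Q)+C.$$

This proves (a) for $\rho_0\le1/L$. The ramps whose slabs are at distance of order $L$ from the origin are constant on $\Omega$. Since $g(0)=0$, it follows that

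$$|\tilde h-\Lambda g|\le C\quad\text{on }\Omega. \tag{9}$$

**Step 4: the certificate.** All functionals now use the actual points of $X$. Let $T_{ki}=T_{p,q}/m_k$ for the mixed pair $(p_{ki},q_{ki})$. Let $\bar T_{ki}$ be the average of $T_{p,q}/m_k$ over the helper pairs of $H_{ki}$. Define

$$\Phi[f]=\sum_{k,i}\hat c_k\cdot\Big(\tfrac1PT_{ki}f-\big(1+\tfrac1P\big)\bar T_{ki}f\Big),$$

and let $\Phi(\ell)$ be the vector with $\Phi[a[\ell]_+]=a\cdot\Phi(\ell)$. Since $T_{p,q}\tilde h=2(q-p)$, we have $\Phi[\tilde h]\ge2(P+1)\Lambda\sum_k|c_k|/m_k-C$. Thus

$$R_0-\Phi[\tilde h]\le R_*(\mathcal Q)+C\le Cn. \tag{10}$$

We next compare values in $\Omega$ with quantities determined by the data. Let $x_0\in X$ be the perturbed origin. Put $\ell_k^-(y)=u_k\cdot y-t_k$ and $\ell_k^+=\ell_k^--m_k$. For $y\in\Omega$, define

$$E_yf=f(y)-f(x_0)-Df(x_0)(y-x_0),$$

$$U_k=\frac1P\sum_i(T_{ki}-\bar T_{ki}),\qquad J_kf=\frac1P\sum_i\big(Df(q_{ki})-Df(p_{ki})\big)z_k,$$

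$$\mathcal E_y=E_y-\frac12\sum_k\Big[E_y(\ell_k^-)(J_k+U_k)+E_y(\ell_k^+)(J_k-U_k)\Big].$$

All of these annihilate affine maps. Also $|E_y(\ell)|\le C$ and $|J_k(\ell)|\le C$.

**Lemma B.1.** *For large $n$, uniformly over $y\in\Omega$ and over all $\ell$ with no zero in $X$,*

$$|\mathcal E_y(\ell)|\le C\big(1-|\Phi(\ell)|\big)+o(1).$$

*Proof.* It suffices to prove the bound along a subsequence of any sequence with $L\to\infty$. We may assume $w\to w^*$ and $b/L\to b^*\in[-\infty,\infty]$. Let $H=\{\xi:w^*\cdot\xi+b^*=0\}$, which is empty if $b^*$ is infinite. Eventually a pair can be crossed only if its site is in $H$, and $E_y(\ell)=0$ unless $0\in H$.

*Case 1: $H$ is not special.* It contains fewer than $d$ junctions for each $k$, and at most $d^2$ points of each patch. The mixed pairs contribute at most $1/4+o(1)$ to $|\Phi(\ell)|$, and $|\bar T_{ki}(\ell)|\le C\Lambda/n^2$. Hence $|\Phi(\ell)|\le1/2$ and $|\mathcal E_y(\ell)|\le C$, as required.

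*Case 2: $H=H_{ki}$.* We may take $w^*=v_k$. Only the mixed pair and helper pairs of $H_{ki}$ can be crossed. We have $E_y(\ell)=0$ and $J_k(\ell)=o(1)$, so $|\mathcal E_y(\ell)|\le C|U_k(\ell)|+o(1)$.

For each of these pairs, $w\cdot(q-p)\to m_k$. By (7), a crossed pair satisfies

$$T_{p,q}(\ell)/m_k=1+2\ell(p)/m_k+o(1), \tag{11}$$

and this number has absolute value at most $1+o(1)$. We claim that

$$|(1+\theta)\bar T_{ki}(\ell)-\theta T_{ki}(\ell)|\le1+o(1)\qquad\text{for }0\le\theta\le\tfrac1{2d}. \tag{12}$$

Partition the helper pairs into groups of $d$, with one pair from each patch. It suffices to prove (12) with $\bar T_{ki}$ replaced by the average over one group. If some pair of the group is not crossed, the left side is at most $(1+\theta)(1-1/d)+\theta+o(1)\le1+o(1)$.

Suppose instead that all $d$ are crossed. Before stretching and perturbing, the first endpoint of the mixed pair is a convex combination of the group's first endpoints, say with weights $\pi_j$. The second endpoint is a convex combination of the second endpoints, because $\xi_{ki}+\Lambda c_k/L$ lies in the group's simplex for large $L$. Stretching decreases $\ell$ at the first endpoint and increases it at the second, by $(1+o(1))/L$. This dominates the perturbations, so the mixed pair is crossed.

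By (11), the expression in (12) is then, up to $o(1)$, a combination of the group's $d$ values with weights $(1+\theta)/d-\theta\pi_j$. These weights are nonnegative and sum to one. This proves (12).

Taking $\theta=0$ and $\theta=2/P$ gives $|\Phi(\ell)|+|U_k(\ell)|\le1+o(1)$, which settles this case.

*Case 3: $H=H_k$.* We may take $w^*=u_k$. Only the mixed pairs with index $k$ can be crossed. Thus $\Phi(\ell)=U_k(\ell)\hat c_k$, where $U_k(\ell)$ is the average of the numbers $T_{ki}(\ell)$, each at most $1+o(1)$ in absolute value. Pass to a subsequence with $|U_k(\ell)|\to1-s$. Since $|\mathcal E_y(\ell)|\le C$, we may assume that $s$ is below a small constant.

Suppose $U_k(\ell)\to1-s$. Then every $T_{ki}(\ell)\ge1-Ps-o(1)$. So all $P$ pairs are crossed, $J_k(\ell)\to1$, and by (7)

$$|\ell(L\xi_{ki}+t_ku_k)|\le Cs+o(1).$$

The origin is a fixed affine combination of these junctions, so the same bound holds at $t_ku_k$, where $\ell_k^-$ vanishes. As $w\to u_k$, we get $|\ell-\ell_k^-|\le Cs+o(1)$ on $\Omega$.

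For small $s$, the functions $\ell$ and $\ell_k^-$ have the same sign at $x_0$, because the slab misses $X_0$. Hence $|E_y(\ell)-E_y(\ell_k^-)|\le Cs+o(1)$, and so $|\mathcal E_y(\ell)|\le Cs+o(1)$. If $U_k(\ell)\to-(1-s)$, use the second endpoints and $\ell_k^+$ instead. ∎

**Step 5: conclusion.** Fix $L$ so large that the error in Lemma B.1 is at most $1/(R_0+2)$. Multiply the lemma by $|a_\ell|$ and sum over neurons, using $a_\ell\cdot\Phi(\ell)\le|a_\ell||\Phi(\ell)|$. Every network $f$ of cost at most $R_0+2$ whose hyperplanes miss $X$ then satisfies

$$|\mathcal E_yf|\le C\big(R_0+2-\Phi[f]\big)+1. \tag{13}$$

Let $h$ be as in (b). Let $f$ be its convolution with a fixed smooth, even probability density, rescaled to have support in $B(0,\rho)$. Inequality (13) holds for almost every translate of $h$, and hence for $f$ by averaging. Definition 2.1 gives

$$|f(x)-x|\le C\delta\rho,\qquad \|Df(x)\|\le C\delta\qquad(x\in X).$$

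The functionals $\Phi$, $U_k$ and $J_k$ use only values and derivatives on $X$. For sufficiently small $\delta\le L^{-2}$, their values on $f$ and $\tilde h$ differ by at most $1$. Applying (10) and (13) to both functions gives $|E_yf-E_y\tilde h|\le Cn$. Therefore $|f-\tilde h|\le Cn$ on $\Omega$.

Finally, $|h-f|\le\rho R(h)\le1$ for small $\rho_0$. With (9), this gives $|h(y)-y-\Lambda g(y)|\le Cn$ on $\Omega$. Since $\Lambda=n^{3/2}$, estimate (4) holds if $n$ was chosen large enough.

**Step 6: the plane.** For $d=2$, each $H_{ki}$ is a line parallel to $\hat c_k$. A patch now consists of $n$ points on it, and $\Lambda=\sqrt n$. Ramps along the line give $R_*\le2(n-1)$ for each patch. This exceeds $\Lambda$, so the certificate must account for it.

There are $Q=2KP$ patches. No two jumps are orthogonal, so we can fix $s>0$ with

$$Qs\le\tfrac14,\qquad\max_{k,k'}|\sin\angle(c_k,c_{k'})|+(Q+2)s\le1.$$

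Each patch will lie in a unit segment of its line, around its center. Choose the centers successively, far out on the appropriate sides of their junctions. We require that each new segment miss the other special lines. We also require $|w^*\cdot\hat c_k|\le s$ for the unit normal $w^*$ of every line that joins the new segment to the origin, a junction or an earlier segment. Both conditions hold if the center is far enough away.

Order the pairs of a patch in the direction $-\hat c_k$. Join the second endpoint $p$ of each pair to the first endpoint $q$ of the next by a **link**. For each link, add $-\hat c_k\cdot T_{p,q}f/|q-p|$ to $\Phi[f]$. Each link adds $2+o(1)$ to $\Phi[\tilde h]$. By the first inequality in (8), bound (10) becomes $R_0-\Phi[\tilde h]\le C$.

It remains to check Lemma B.1. A link contributes at most $|w^*\cdot\hat c_k|+o(1)$ to $|\Phi(\ell)|$, and nothing unless $H$ meets its segment. Cases 2 and 3 are therefore unchanged.

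In Case 1, at most one pair and two links of each patch are crossed. A helper pair contributes at most $C\Lambda/n=C/\Lambda$, and $|\mathcal E_y(\ell)|\le C$ as before. If $|w^*\cdot\hat c_k|>|\Delta_k|/(\Lambda|c_k|)$, then $\ell$ is eventually monotone along the chain of pairs and links, so it crosses at most one of them. Thus each patch satisfies one of two alternatives:

- it contributes at most $C/\Lambda\le s$; or
- one link and no pair is crossed, and it contributes at most $|w^*\cdot\hat c_k|+o(1)$.

If $H$ contains the origin or a junction, then $|\Phi(\ell)|\le1/4+Qs+o(1)\le1/2+o(1)$. Suppose it contains neither. If it meets two or more segments, all but the earliest contribute at most $s+o(1)$. The earliest contributes at most $\max|\sin\angle(c_k,c_{k'})|+s+o(1)$, so $|\Phi(\ell)|\le1-s$. If it meets at most one segment, then either $|\Phi(\ell)|\le s$, or no pair is crossed. In the latter case $\mathcal E_y(\ell)=0$ and $|\Phi(\ell)|\le1+o(1)$.

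The lemma holds in every case. Step 5 now gives $|h(y)-y-\Lambda g(y)|\le C$ on $\Omega$, which proves (4) for large $n$. ∎

### B.2 Proof of Proposition 4.2

Item 1 is immediate from Theorem 4.1.

For item 2, fix $\delta'\le1/4$ with $3(R_0+1)\delta'\le\delta$. Almost surely, for large $M$ and each $x$, every point of the closed unit ball is within $\delta'$ of some $\zeta_{x,i}$. For small $\sigma$, the network in Theorem 4.1(a) is feasible, so $R(h)\le R_0+1$.

The map $\zeta\mapsto(h(x+\sigma\zeta)-x)/\sigma$ vanishes at the samples. It is the sum of $V\zeta$ and an $R(h)$-Lipschitz map. Comparing samples near $\pm e$, where $e$ is a top singular vector of $V$, gives $\|V\|\le2R(h)$. The map is therefore bounded by $3R(h)\delta'\le\delta$ on the unit ball. So $h$ is a $(\sigma,\delta)$-denoiser.

For item 3, the network in Theorem 4.1(a) is bounded, so its loss is $O(e^{-c/\sigma^2})\le\lambda$. The objective at $h$ is thus at most $\lambda(R_0+2)$. This gives $R(h)\le R_0+2$. By Cauchy–Schwarz, it also bounds the average of $|h-x|$ over $B(x,\sigma)$ by $O(\sqrt\lambda)=o(\sigma)$. ∎

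### B.3 Proof of Corollary 4.3

In each case we take a smooth field $F_0$ and set $F=\min(1,\operatorname{dist}(\cdot,X_0))F_0$. This only reparametrizes orbits, except for the finitely many that meet $X_0$. Those form a null set. In the time $\Lambda r$, Theorem 4.1 makes the velocity of (3) as close to $F$ as we wish, on as large a ball as we wish. The denoisers are uniformly Lipschitz, since their costs and their values on $\Omega$ are uniformly bounded.

Call a bounded smooth domain a trap if $F$ points strictly inward on its boundary. Suppose the $F$-orbits from a compact set of seeds all enter a trap. By compactness and Grönwall's inequality, all sufficiently accurate approximate trajectories from these seeds enter it by a common time, and they never leave. Take $\Lambda_0$ larger than this time.

*No convergence.* After a similarity, the circle is the unit circle of the first coordinate plane. Let $F_0$ equal $(-y_2,y_1)+(1-y_1^2-y_2^2)(y_1,y_2)$ in the first two coordinates and $-y_j$ in the others. A thin tube around the circle is a trap, on which the angular velocity is bounded below. Almost every orbit enters it. Choose a compact set of such seeds of probability at least $1-\eta$.

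*Any output distribution.* Approximate $\nu$ by a finite sum $\sum_j\pi_j\delta_{z_j}$, with $\pi_j>0$ and distinct $z_j\notin X_0$. Cut $\mathbb R^d$ by hyperplanes $y_1=\text{const}$ into regions of seed probability $\pi_j$. Take a field $(\psi(y_1),-y_2,\dots,-y_d)$ with one hyperbolic sink attracting each open region, distinct from all the $z_j$.

Since $d\ge2$, the sinks can be joined to the $z_j$ by disjoint smooth arcs. Move them there by a diffeomorphism supported in a neighborhood of the arcs of arbitrarily small seed probability. Let $F_0$ be the transported field, and use small traps around the $z_j$.

*Chaos.* Away from $X_0$, let $F_0$ be a suspension of the horseshoe of Smale (1967), contracting in any additional dimensions. A cross-section contains a box $[-1,1]^{d-1}$ with two disjoint sub-boxes $Q_j=I_j\times[-1,1]^{d-2}$. The return map sends each $Q_j$ into $\mathbb R\times(-1,1)^{d-2}$, with its two end faces beyond opposite ends of the box.

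These strict conditions persist for the returns of (3), whatever the starting time. Returns depend continuously on the seed, by transversality. So any arc of seeds whose $i$th returns traverse the box contains a closed subarc whose $i$th returns lie in a chosen $Q_j$ and whose next returns traverse the box. Intersecting nested subarcs realizes any binary sequence. ∎

## C Proofs of Results in Section 4.2

### C.1 Proof of Theorem 4.4

Constants here depend only on $A$, $b$ and $M$, and $\kappa$ denotes a small positive one.

**The candidate.** Write $W=I+\varepsilon Z$. Then $Z^2=0$, so $W^{-1}=I-\varepsilon Z$. For a main coordinate $i$,

$$\gamma_i=-\frac{(W^{-\top}e_i)\cdot(W^{-\top}\nabla o_i)}{|W^{-\top}\nabla o_i|^2}=\varepsilon+O(\varepsilon^2).$$

At a training point $Ws$, we have $f_j\le0$ if $s_j=0$, and $f_j\ge1$ if $s_j=1$. Since $m_jf_j$ is $1$-Lipschitz, (5) is feasible. Its cost is at most $R^*=\sum_j2|x_j|/(m_j-2\rho)$. Applying the affine map $f$ to (3) gives (6).

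Put $u_j=m_j\nabla f_j$. Then $|u_j|=1$, $u_j=e_j+O(\varepsilon)$ and $u_j\cdot x_j=m_j$.

**The pairs.** Let $S_j$ consist of the binary vectors $s$ with $s_j=0$ such that, at both $s$ and $s+e_j$:

- $(2s_i-1)o_i\ge1$ for every main $i\ne j$;
- $o_j=0$, if $j$ is main.

Both endpoints belong to $S$. We claim that

$$\operatorname{aff}S_j=\begin{cases}\{s_j=0\},&j\text{ a control},\\ \{s_j=0,\ o_j=0\},&j\text{ main}.\end{cases} \tag{14}$$

Say that a main coordinate $i$ is locked if its controls of sign $2s_i-1$ are on and its other controls are off. Then $(2s_i-1)o_i\ge3$, and changing two controls leaves this quantity at least $1$.

For a control $j$, choose any main bits, lock all of them, and set $s_j=0$. We may still flip any one other control. This spans all control directions other than $e_j$. Varying the main bits supplies the remaining directions.

For a main $j$, choose any other main bits and lock them. Their controls can be flipped one at a time. By the choice of $M$, we can achieve $o_j=0$ with some controls of each sign on and some off. Permuting controls of one sign, or switching on one of each sign, spans $2M-1$ directions among the controls of $j$. Varying the other main bits brings the total to $d-2$. This proves (14).

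For $s\in S_j$, use the pair $p=Ws+\rho u_j$, $q=W(s+e_j)-\rho u_j$. Take derivatives and signs at $p,q$ from inside the corresponding training balls. After merging neurons that share a hyperplane, the hyperplanes of a feasible network miss these open balls. We consider only such $\ell$, for which (7) remains valid.

Let $T_j$ be the average of $T_{p,q}/(m_j-2\rho)$ over $S_j$, and set $\Phi(\ell)=\sum_jT_j(\ell)\,x_j/|x_j|$. Every feasible $h$ has $T_{p,q}h=2x_j$, so

$$\sum_\ell a_\ell\cdot\Phi(\ell)=R^*. \tag{15}$$

**The certificate.** We show that, for small $\varepsilon$, $|\Phi(\ell)|<1$ unless the hyperplane of $\ell$ is one of the $2d$ slab faces in (5). On those faces $|\Phi(\ell)|=1$.

Otherwise there is a sequence of counterexamples with $\varepsilon\to0$ and $\rho\le\varepsilon^2$. Each crosses some pair, so we may assume $\ell\to\ell^*$, with gradient $w^*$. We have $|T_j(\ell)|\le|w_j^*|+o(1)$ and $\sum_jT_j(\ell)^2\ge1-o(1)$. Hence $|T_j(\ell)|\to|w_j^*|$ for every $j$. By (7), if $w_j^*\ne0$, then $\ell^*$ vanishes on all of $S_j$ or on all of $S_j+e_j$.

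If this happens for a control $j$, then (14) gives $w^*=\pm e_j$. Otherwise $w^*$ has no control component, and it lies in the span of $e_j$ and $\nabla o_j$ for some main $j$. Again $w^*=\pm e_j$. Up to sign, $\ell^*$ is therefore $y_j$ or $y_j-1$. We treat the first case. The second is identical, with $q$ in place of $p$ and the signs of $T_j$ and $o_j$ reversed.

Put $\ell_0=m_jf_j-\rho$. If $j$ is main, also put $\ell_1(y)=o_j(W^{-1}y)$. Its gradient is orthogonal to $u_j$ by the optimality of $\gamma_j$, and to $x_j$ because $A_{jj}=0$. Both functions vanish at all first endpoints $p$ of $S_j$. Write

$$\ell=\alpha\ell_0+\theta\ell_1+\ell_2,\qquad\nabla\ell_2\perp u_j,\ \nabla\ell_1.$$

For a control $j$, omit $\ell_1$ and set $\theta=0$. Let $D=|\nabla\ell_2|+|\ell_2(0)|$ and $E=\theta^2+D$. Then $E\to0$, and $E>0$ because $\ell$ is a counterexample.

Since $|w|=1$, we have $\alpha\le1-\kappa\theta^2$. By (14) and continuity in $\varepsilon$, the average of $|\ell(p)|=|\ell_2(p)|$ over $S_j$ is at least $\kappa D$. All pairs of $S_j$ are crossed, so (7) gives

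$$0<T_j(\ell)\le\alpha+O(\varepsilon D)-\kappa D\le1-\kappa E/2. \tag{16}$$

Next consider a crossed pair from $S_i$ with $i\ne j$. It has $s_j=0$, because $\ell^*=y_j$.

- If $j$ is a control, then $\ell_0\in[-2\rho,-\rho/2]$ at both endpoints. Crossing forces $\rho=O(D)$.
- If $j$ is main, then $\ell=\mu\,o_j(s)+O(\rho+D)$ at each endpoint, where $s$ is the corresponding vertex and $\mu=\alpha m_j\gamma_j+\theta$. As $o_j(s)\le-1$ at both vertices, crossing forces $\mu=O(\rho+D)$. Since $\gamma_j\sim\varepsilon$ and $\rho\le\varepsilon^2$, we get $\varepsilon=O(|\theta|+D)$, and hence $\rho=O(E)$.

In both cases $\ell=O(E)$ at both endpoints. Thus $T_i(\ell)=O(E)$ for all $i\ne j$. Together with (16) and $x_i\cdot x_j=O(\varepsilon)$, this gives

$$|\Phi(\ell)|^2\le(1-\kappa E/2)^2+O(\varepsilon E)+O(E^2)<1,$$

a contradiction.

**Uniqueness.** By (15), every feasible network costs at least $R^*$, and equality allows neurons only on the slab faces. A pair of $S_j$ crosses only the two faces of slab $j$. Orient both neurons along $u_j$. The Jacobian vanishes at both ends, so their coefficients are opposite. The increment $x_j$ then determines them. One training ball determines the affine part, so the network is (5). ∎

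### C.2 Proof of Theorem 4.5

Decrease $\eta$ so that the inward component of $F$ exceeds $2\eta$ near each facet. Apply Lemma A.2 with accuracy $\eta/4$, obtaining $J$ thresholds. We use $m=k+J$ main coordinates: $k$ visible ones, denoted $\bar s$, and one comparator for each threshold. Define an affine map $\Psi$ by

$$\Psi_{1,\dots,k}(s)=c_0+\sum_jc_js_{k+j},\qquad\Psi_{k+j}(s)=\Gamma(u_j\cdot\bar s-t_j).$$

Its matrix has zero diagonal. Obtain $A$ and $b$ by multiplying its coefficients by $N$ and rounding. Take an admissible $M=\Theta(N)$, and put $\omega=\varepsilon N$. We choose $\Gamma$ large, then $N$ large, and then $\varepsilon$ small.

**The controls cancel.** By (6), all controls solve the same scalar equation. At each time, $\phi_j$ is therefore the same nondecreasing $[0,1]$-valued function of the $j$th seed coordinate. It follows that

$$\sup_r\Big|\sum_{j\in I_i^+}\phi_j-\sum_{j\in I_i^-}\phi_j\Big|$$

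is at most $M$ times the Kolmogorov distance between the empirical laws of the two groups of seed coordinates. By the Glivenko–Cantelli theorem, this is $o(N)$ in probability.

Once $N$ is fixed, we may also restrict to seeds in a bounded set. In the time $\tau=\omega r$, with probability at least $1-\eta$, the main coordinates then satisfy

$$\frac{df_i}{d\tau}=\frac{\operatorname{clip}(f_i)-f_i}{\omega}+\Psi_i(\operatorname{clip}f)+\mathrm{err}_i(\tau). \tag{17}$$

The error is uniformly as small as we wish. It consists of the control imbalance divided by $N$, rounding errors $O(1/N)$, and terms $O(\varepsilon+\rho/\omega)$.

By (6) and (17), after a time $\tau_1$ that tends to zero with $\varepsilon$, all coordinates stay within $O(\omega)$ of $[0,1]$. From then on, their $\tau$-derivatives are bounded independently of $\varepsilon$.

**The comparators track the thresholds.** Put $z=\operatorname{clip}(f_1,\dots,f_k)$. The first term of (17) vanishes on $[0,1]$, so $z$ is Lipschitz in $\tau$ with a constant $v$ independent of $\Gamma$. Let $\tau_2=\min(\beta/2,\eta/8)/v$.

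Suppose $\tau\ge\tau_1+\tau_2$ and $u_j\cdot z(\tau)-t_j\ge\beta$. Throughout $[\tau-\tau_2,\tau]$, the derivative of $f_{k+j}$ is at least $\Gamma\beta/2-1$ whenever $f_{k+j}\le1$. For large $\Gamma$, this forces $\operatorname{clip}f_{k+j}(\tau)=1$. Similarly, the clipped value is $0$ if $u_j\cdot z(\tau)-t_j\le-\beta$. Lemma A.2 now gives

$$|\Psi_{1,\dots,k}(\operatorname{clip}f)-F(z)|\le\eta/4\qquad(\tau\ge\tau_1+\tau_2).$$

**Conclusion.** Since $F$ points inward, by time $3\tau_2$ the visible coordinates are inside the cube. They stay there, at a distance from its boundary bounded below independently of $\varepsilon$. So the first term of (17) vanishes for them from then on. Up to that time, $z$ has moved by at most $3v\tau_2<\eta/2$.

Finally, $y$ and $f$ differ by $O(\varepsilon)$, and so do their $\tau$-derivatives after $\tau_1$. By uniform continuity of $F$, the theorem follows with $r_0=3\tau_2/\omega$. ∎
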